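# The Simplified Bellman Equation for MDPSTs: A Short Proof and a Corrected Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov decision processes with set-valued transitions (MDPSTs) mix probabilistic and nondeterministic effects. A theorem of Trevizan, Cozman and de Barros removes the optimization over probabilities from their minimax Bellman equation. For finite discounted models we: (1) show that this theorem is false if its credal sets are defined by the inequalities printed in the original paper; (2) prove it, with one chain of inequalities and no auxiliary results, for the credal sets of the belief functions induced by the masses; (3) show that no other closed convex credal sets make it true for all positive costs; and (4) recover the printed statement when each action has at most three reachable sets, at most three successors, or disjoint reachable sets. The level-set idea in the proof is classical.

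## 1 Introduction

The outcome of an action may be decided partly by chance and partly by a mechanism about which no probabilities are known. Trevizan *et al.* [2007] model this with *Markov decision processes with set-valued transitions (MDPSTs)*: chance picks a set of states, and an adversary picks a member of that set. Their main result, Theorem 2, says that the worst expected cost over all admissible distributions is the average of the worst costs in these sets. In this paper we give a short proof of that result for finite discounted models, after correcting its description of the admissible distributions.

Three earlier routes should be mentioned. The original proof moves probability between pairs of states and checks, case by case, that two families of inequalities are preserved. We show that the theorem fails for the set defined by those inequalities.

A second route defines the admissible distributions through the adversary's choices, as do Yu *et al.* [2024; 2025] and Gracia and Lahijanian [2025]. The result then follows by maximizing each term of a sum separately. To carry it over to a set given by inequalities, one needs the further theorem that every solution of the inequalities arises from such choices [Dempster, 1967; Artstein, 1983].

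A third route uses capacities [Choquet, 1954]. One identifies the worst expected cost with a Choquet integral, using the extreme points associated with orderings of the states [Dempster, 1967; Shapley, 1971]. One then rewrites that integral as an average over sets [Gilboa and Schmeidler, 1994].

Our proof covers both the description by choices and the corrected description by inequalities. It uses no exchange argument, representation theorem, ordering of states or supermodularity. Its one idea, comparing distributions on level sets, is due to Choquet and Dempster, and the identity it yields is classical in the theory of belief functions. The simplification we claim is thus the removal of the intermediate results above. We do not claim an argument essentially different from Dempster's, nor a shorter one than termwise maximization for readers who need only the description by choices. We have not seen the counterexample elsewhere, although we could not consult the follow-up paper [Trevizan *et al.*, 2008].

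Section 2 fixes notation. Section 3 gives the counterexample and the corrected definition. Section 4 proves the theorem, using only the definitions. Section 5 shows that the correction is forced and identifies when the printed statement survives. Section 6 concludes.

## 2 Background

### 2.1 Set-valued transitions

An MDPST consists of:

- **M1** a finite state space $\mathcal S$ and, for each state $s$, a finite nonempty set of actions $\mathcal A(s)$;
- **M2** positive costs $C(s,a)$ and a discount factor $0<\gamma<1$;
- **M3** for each $s$ and $a\in\mathcal A(s)$, a family $\mathbf F(s,a)$ of nonempty subsets of $\mathcal S$, the *reachable sets*;
- **M4** nonnegative *masses* $m(k|s,a)$, for $k\in\mathbf F(s,a)$, that sum to one.

We omit initial states and goals because they do not enter the equations below. When $s$ and $a$ are fixed we write $\mathbf F$ and $m(k)$, and we put $m(k)=0$ for $k\notin\mathbf F$. For a distribution $P$ on $\mathcal S$ and a function $V:\mathcal S\to\mathbb R$, we write $E_PV=\sum_{s'}P(s')V(s')$.

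### 2.2 Two Bellman equations

A *Markov decision process with imprecise probabilities (MDPIP)* replaces M3 and M4 by nonempty closed sets $\mathcal K_s(a)$ of distributions on $\mathcal S$, called *credal sets*. Its minimax Bellman equation is [Satia and Lave Jr, 1973]

$$V(s)=\min_{a\in\mathcal A(s)}\Big\{C(s,a)+\gamma\max_{P\in\mathcal K_s(a)}E_PV\Big\}.\tag{1}$$

The simplified equation for an MDPST is

$$V(s)=\min_{a\in\mathcal A(s)}\Big\{C(s,a)+\gamma\sum_{k\in\mathbf F(s,a)}m(k|s,a)\max_{s'\in k}V(s')\Big\}.\tag{2}$$

These are Equations (2) and (5) of Trevizan *et al.* [2007]. Their Theorem 2 asserts that the two are equivalent for an MDPST and its *associated* MDPIP.

## 3 MDPSTs and their credal sets

In this section we settle what the associated MDPIP is. Fix $s$ and $a$, and let $\mathcal D(k)$ be the set of states of $k$ that lie in no other reachable set. The original paper derives the bounds

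$$m(\{s'\})\le P(s')\le\sum_{k\ni s'}m(k)\qquad(s'\in\mathcal S),\tag{3}$$

$$P(\mathcal D(k))\le m(k)\le P(k)\qquad(k\in\mathbf F),\tag{4}$$

and takes the distributions that satisfy them as the credal set. We call this the *printed* credal set. It can be too large.

**Example 1** *Let $\mathcal S=\{1,2,3,4\}$ and $\gamma=1/2$. There is one action, with cost $2$ in states $1,2$ and cost $1$ in states $3,4$. From every state the reachable sets are*

$$\{1\},\quad\{1,2\},\quad\{3\},\quad\{3,4\},$$

*each with mass $1/4$. With the printed credal sets, (1) and (2) have different solutions.*

To check this, note that (3) reads

$$\tfrac14\le P(1),P(3)\le\tfrac12,\qquad 0\le P(2),P(4)\le\tfrac14 .$$

The sets $\mathcal D(k)$ are $\emptyset,\{2\},\emptyset,\{4\}$, so these bounds already imply (4). Hence the largest printed value of $P(\{1,2\})$ is $3/4$, attained at $(\frac12,\frac14,\frac14,0)$, and $\max_P E_PC=7/4$. In contrast, $\sum_k m(k)\max_{s'\in k}C(s')=3/2$.

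All states have the same transitions, so any solution of either equation has the form $V=C+c$ with $c$ constant. Substitution gives $c=\frac12(\frac74+c)$ in (1) and $c=\frac12(\frac32+c)$ in (2). The solutions are therefore $C+7/4$ and $C+3/2$.

Policies are affected too. Add a second action, with the same costs, that leads to state 1 with probability $5/8$ and to state 3 otherwise. Solutions still have the form $C+c$. Since $3/2<13/8<7/4$, Equation (2) selects the first action and Equation (1) the second.

The gap in the original proof is one of direction. Placing each mass on a costliest state gives a feasible distribution, so the value in (2) is at most the value in (1). The original proof draws the opposite inequality from this fact, and its exchange argument then aims at the first inequality again.

The process in Example 1 enters $\{1,2\}$ with probability exactly $1/2$, whatever the adversary does. To record such information, we impose the upper bound in (3) on all sets of states:

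$$P(B)\le\sum_{k:\,k\cap B\ne\emptyset}m(k)\qquad(B\subseteq\mathcal S).\tag{5}$$

**Definition 1** *The **associated MDPIP** of an MDPST has as $\mathcal K_s(a)$ the set of all distributions that satisfy (5) for the masses $m(\cdot|s,a)$.*

This is the usual credal set of the belief function with masses $m$ [Dempster, 1967; Shafer, 1976]. It also agrees with the remark in the original paper that MDPST transitions define capacities of infinite order.

Finally, a *selection* $\sigma$ picks a state $\sigma(k)\in k$ from each reachable set. Its distribution is $P_\sigma(B)=\sum_{k:\,\sigma(k)\in B}m(k)$.

## 4 A short proof of the simplified Bellman equation

The intuition is that (5) already gives the required upper bound when $V$ takes only the values 0 and 1. Any nonnegative $V$ is an integral of such functions, obtained by thresholding, and thresholding commutes with taking maxima.

**Theorem 1** *Consider an MDPST and its associated MDPIP. For all $s$, all $a\in\mathcal A(s)$ and all $V:\mathcal S\to\mathbb R$,*

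$$\max_{P\in\mathcal K_s(a)}E_PV=\sum_{k\in\mathbf F(s,a)}m(k|s,a)\max_{s'\in k}V(s').\tag{6}$$

*Hence (1) and (2) have the same solutions and the same minimizing actions. The same holds if each $\mathcal K_s(a)$ is replaced by a subset that contains every $P_\sigma$.*

**Proof** Adding a constant to $V$ adds it to both sides of (6), so assume $V\ge0$. A set $k$ meets $\{V>t\}$ exactly when $\max_kV>t$. Thus, for every $P$ satisfying (5),

$$E_PV=\int_0^\infty P(V>t)\,dt\;\le\;\int_0^\infty\sum_{k:\,\max_kV>t}m(k)\,dt=\sum_k m(k)\max_kV,$$

where both equalities apply $x=\int_0^\infty\mathbf 1[x>t]\,dt$ to each term of a finite sum.

The bound is attained by $P_\sigma$ when $\sigma(k)$ maximizes $V$ on $k$. This distribution satisfies (5), because $\sigma(k)\in B$ implies that $k$ meets $B$. So (6) holds, and the expressions in braces in (1) and (2) are equal for every $V$. □

The last sentence of the theorem covers the deterministic choices of Yu *et al.* [2024]. It also covers the randomized choices of Yu *et al.* [2025] and Gracia and Lahijanian [2025]: if each $\theta_k$ is a distribution on $k$, then $\sum_km(k)\theta_k$ satisfies (5).

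As (6) holds for every $V$, it applies to each intermediate value function in value iteration or real-time dynamic programming. Evaluating an action takes $O(\sum_{k\in\mathbf F}|k|)$ operations, which is the saving sought in the original paper. The inequalities (5) never have to be listed.

## 5 Which credal sets admit the simplification

We now show that Definition 1 gives up nothing: among closed convex credal sets, it is the only choice for which the theorem holds.

**Proposition 2** *Fix the states, actions, reachable sets, masses and discount factor. Let the $\mathcal K_s(a)$ be nonempty closed convex sets of distributions. If (1) and (2) have the same solutions for every positive cost function, then these are the sets of Definition 1.*

**Proof** Fix $s_0$ and $a_0\in\mathcal A(s_0)$. Put $M=1/(1-\gamma)$ and take any $W:\mathcal S\to[M,M+1]$. Let $U(s,a)$ be the right side of (6) for $V=W$, and define

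$$C(s,a)=W(s)-\gamma U(s,a)+\mathbf 1[s=s_0,\ a\ne a_0].$$

These costs are at least $M-\gamma(M+1)=1-\gamma>0$. By construction $W$ solves (2), so it also solves (1). At $s_0$, the expression in braces in (1) is

$$W(s_0)+\mathbf 1[a\ne a_0]+\gamma\Big(\max_{P\in\mathcal K_{s_0}(a)}E_PW-U(s_0,a)\Big).$$

The difference in parentheses is at least $-1$, so this expression exceeds $W(s_0)$ when $a\ne a_0$. It must therefore equal $W(s_0)$ when $a=a_0$. This is (6) for $W$ at $(s_0,a_0)$.

Every $V$ has the form $\alpha W+\beta$ with $\alpha>0$ and $W$ as above, so (6) holds there for every $V$. By Theorem 1, each linear function has the same maximum on $\mathcal K_{s_0}(a_0)$ as on the set of Definition 1. The two sets are compact and convex, so they coincide: a point in only one of them could be strictly separated from the other by a hyperplane. □

The printed credal sets are closed and convex, and the next proposition shows that they are nonempty. Thus the printed statement holds for all positive costs exactly when they equal the sets of Definition 1, and Theorem 1 proves it in every such case. Here are some of these cases.

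**Proposition 3** *Fix $s$ and $a$. Every distribution satisfying (5) satisfies (3) and (4). The converse holds if (i) there are at most three reachable sets, or (ii) the reachable sets are pairwise disjoint, or (iii) their union has at most three states.*

**Proof** By taking complements, (5) is equivalent to

$$P(B)\ge\sum_{k\subseteq B}m(k)\qquad(B\subseteq\mathcal S).\tag{7}$$

Applying (7) and (5) to $\{s'\}$ gives (3). Applying (5) to $\mathcal D(k)$ and (7) to $k$ gives (4).

Conversely, let $P$ satisfy (3) and (4), and let $R$ be the union of the reachable sets. By (3), $P(R)=1$. To obtain (7), it suffices to show that

$$P\Big(\bigcup\mathbf G\Big)\ge\sum_{k\in\mathbf G}m(k)\qquad\text{for every nonempty }\mathbf G\subseteq\mathbf F.$$

This is clear if $\bigcup\mathbf G=R$, and it is part of (4) if $|\mathbf G|=1$.

In case (i), only $\mathbf G=\mathbf F\setminus\{k\}$ remains. Its union is $R\setminus\mathcal D(k)$, which has probability at least $1-m(k)$ by (4).

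In case (ii), add the inequalities $P(k)\ge m(k)$ over $k\in\mathbf G$.

In case (iii), only $\bigcup\mathbf G=R\setminus\{s'\}$ remains, since a union with one state forces $|\mathbf G|=1$. No member of $\mathbf G$ contains $s'$, so (3) gives $1-P(s')\ge1-\sum_{k\ni s'}m(k)\ge\sum_{k\in\mathbf G}m(k)$. □

Case (ii) includes deterministic, purely nondeterministic and purely probabilistic planning. Cases (i) and (iii) show that Example 1 is minimal in both the number of reachable sets and the number of states.

## 6 Conclusion

For finite discounted MDPSTs, the simplified Bellman equation follows from bounding the probability of each level set of the value function, provided the credal sets are those of Definition 1. The printed inequalities omit some of these bounds, and the equivalence can fail for that reason. The correction is the only closed convex one that works for all positive costs. It leaves Equation (2) unchanged, so algorithms that solve that equation need no modification.

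## References

[Artstein, 1983] Z. Artstein. Distributions of random sets and random selections. *Israel Journal of Mathematics*, 46(4):313–324, 1983.

[Choquet, 1954] G. Choquet. Theory of capacities. *Annales de l'Institut Fourier*, 5:131–295, 1954.

[Dempster, 1967] A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38(2):325–339, 1967.

[Gilboa and Schmeidler, 1994] I. Gilboa and D. Schmeidler. Additive representations of non-additive measures and the Choquet integral. *Annals of Operations Research*, 52:43–65, 1994.

[Gracia and Lahijanian, 2025] I. Gracia and M. Lahijanian. Beyond interval MDPs: Tight and efficient abstractions of stochastic systems. arXiv:2507.02213, 2025.

[Satia and Lave Jr, 1973] J. K. Satia and R. E. Lave Jr. Markovian decision processes with uncertain transition probabilities. *Operations Research*, 21(3):728–740, 1973.

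[Shafer, 1976] G. Shafer. *A Mathematical Theory of Evidence*. Princeton University Press, 1976.

[Shapley, 1971] L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.

[Trevizan *et al.*, 2007] F. W. Trevizan, F. G. Cozman, and L. N. de Barros. Planning under risk and Knightian uncertainty. In *Proc. of the 20th IJCAI*, 2007.

[Trevizan *et al.*, 2008] F. W. Trevizan, F. G. Cozman, and L. N. de Barros. Mixed probabilistic and nondeterministic factored planning through Markov decision processes with set-valued transitions. ICAPS workshop paper, 2008.

[Yu *et al.*, 2024] P. Yu, S. Zhu, G. De Giacomo, M. Kwiatkowska, and M. Vardi. The trembling-hand problem for LTLf planning. arXiv:2404.16163, 2024.

[Yu *et al.*, 2025] P. Yu, Y. Li, D. Parker, and M. Kwiatkowska. Planning with linear temporal logic specifications: Handling quantifiable and unquantifiable uncertainty. arXiv:2502.19603, 2025.
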